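# Covering relaxations and the approximability of min–sum constraint problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Bertsimas and Vohra asked why some discrete optimization problems are easier to approximate than others, and suggested that a min–sum problem with a logarithmic guarantee must be a covering problem. We study this question for every valued constraint problem given by a fixed finite set of nonnegative cost functions on a finite domain. Infinite costs are allowed, so hard and soft constraints may be mixed in any way. Each such problem has a linear programming relaxation that covers the sets of cost terms which cannot vanish together.

We prove that the worst-case integrality gap of this relaxation is either at most polylogarithmic or polynomially large. A finite test, the connectivity of a graph built from ternary polymorphisms, tells which. In the first case a generic rounding algorithm attains a polylogarithmic guarantee, provided the associated satisfiability problem is on the tractable side of the constraint satisfaction dichotomy. In all other cases no polylogarithmic guarantee is possible unless P = NP.

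## 1. Introduction

An algorithm for a minimization problem has guarantee $f(N)$ if it runs in polynomial time and, on instances of size $N$, finds a solution within a factor $f(N)$ of the optimum. Bertsimas and Vohra [1] derived many such guarantees by rounding linear programming (LP) relaxations of covering problems. They sought an explanation of the differences between problems and a systematic source of algorithms. They closed with the informal belief that, among min–sum problems, logarithmic guarantees are confined to covering problems. This suggests two questions:

1. *Which min–sum problems have a polylogarithmic guarantee?*
2. *Can such a guarantee always be obtained by rounding a covering relaxation?*

We answer both for problems of the form

$$
\text{minimize}\quad \sum_{e\in E}c_e\,\varphi_e(\alpha(S_e))\qquad\text{over }\alpha:V\to D. \tag{1}
$$

Here $D$ is a fixed finite set, $S_e$ is a tuple of variables, and $c_e\ge0$ is rational. The functions $\varphi_e$ come from a fixed finite set $\Phi$, the *language*, and take values in $\mathbb Q_+\cup\{\infty\}$. We put $0\cdot\infty=\infty$. These are the general-valued constraint satisfaction problems with nonnegative costs. They include vertex cover, Min UnCut, nearest codeword, and integer programs with bounded variables, bounded row length and nonnegative objective.

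Exact solvability of (1) has been classified [2–4]. For approximation, Khanna et al. [5] classified the Boolean Min CSP and Min Ones problems. On larger domains, Kumar et al. [6] treat monotone hard constraints. Dalmau, Krokhin and Manokaran [7] treat the case in which every constraint is soft. DeHaan, Huang and Lee [8] and Kozik and Živný [9] treat the case in which all unary costs are available. In the last two settings a near-unanimity polymorphism is necessary for a constant guarantee, unless P = NP. For general $\Phi$ it is not necessary. Minimizing the number of ones subject to Horn clauses is easy, although Horn clauses have no such polymorphism.

We obtain the following results.

1. We define a decidable property of $\Phi$, *connectedness*, which takes into account both the hard constraints and the available costs. Every feasible instance of a connected language can be shrunk, without changing its covering relaxation, until it acquires a near-unanimity operation of its own.
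2. We round the covering relaxation of such an instance with polylogarithmic loss. The exponent depends on $|D|$, and we show that it must.
3. If $\Phi$ is not connected, the relaxation has a polynomial integrality gap, and a polylogarithmic guarantee implies P = NP.

Thus, within the class (1) and assuming P ≠ NP, any problem with a polylogarithmic guarantee has one that comes from its covering relaxation.

Section 2 gives the formulation and the classification. Section 3 contains the shrinking procedure, Section 4 the rounding algorithm, and Section 5 the lower bounds. Section 6 lists open questions.

## 2. Min–sum problems as covering problems

### 2.1. The formulation

Let $N\ge2$ be the number of variables plus the number of terms in (1). Constants in $O(\cdot)$ may depend on $\Phi$. An assignment is *feasible* if its cost is finite. Statements about integrality gaps refer to instances with a feasible assignment.

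A set $J\subseteq E$ is a *conflict* if no feasible assignment has $\varphi_e=0$ for all $e\in J$. Writing $x(J)=\sum_{e\in J}x_e$, consider

$$
\begin{aligned}
(\mathrm{IP})\qquad IZ=\text{minimize}\quad & cx\\
\text{subject to}\quad & x(J)\ge1\quad\text{for every conflict }J,\\
& x\in\{0,1\}^E .
\end{aligned}
$$

Let $Z$ be the value of its LP relaxation. Since $\Phi$ is finite, $IZ$ and the optimum of (1) agree up to constant factors.

Let $\mathrm{Fin}(\varphi)$ and $\mathrm{Zero}(\varphi)$ be the sets of tuples on which $\varphi$ is finite and zero, respectively. Let $\Gamma$ consist of all these relations. A *polymorphism* is a map $D^n\to D$ which, applied coordinatewise, preserves each relation of $\Gamma$. It is *idempotent* if it sends $(a,\dots,a)$ to $a$.

Restricting $D$ to the image of a unary polymorphism changes no conflict. We may therefore assume that $\Gamma$ is a *core*, meaning that all its unary polymorphisms are bijections. For other languages, the definitions below refer to the core.

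We call $\Phi$ *Taylor* if it has an idempotent polymorphism $w$ of arity at least two with

$$w(b,a,\dots,a)=w(a,b,\dots,a)=\dots=w(a,\dots,a,b).$$

In that case satisfiability of constraints from $\Gamma$, with prescribed values for some variables, is decidable in polynomial time. Otherwise satisfiability over $\Gamma$ is NP-complete [3,4].

### 2.2. The classification

A ternary idempotent polymorphism $j$ is *safe* if

$$
j(\mathbf a,\mathbf b,\mathbf a)\in\mathrm{Zero}(\varphi)\qquad\text{for all }\varphi\in\Phi,\ \mathbf a\in\mathrm{Zero}(\varphi),\ \mathbf b\in\mathrm{Fin}(\varphi).
$$

Form a graph whose vertices are the binary idempotent polymorphisms. For each safe $j$, join the two operations

$$
(a,b)\mapsto j(a,a,b)\qquad\text{and}\qquad(a,b)\mapsto j(a,b,b). \tag{2}
$$

The language is *connected* if this graph has a path between the two projections. This can be checked by finite enumeration.

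**Theorem 1.** *Let $\Phi$ be a finite language with values in $\mathbb Q_+\cup\{\infty\}$ on a domain of size $d$.*

*(a) If $\Phi$ is connected, then $IZ\le O(\log^C N)\,Z$, where $C$ depends only on $d$. If $\Phi$ is also Taylor, a deterministic polynomial time algorithm finds an assignment of cost $O(\log^C N)\,Z$.*

*(b) If $\Phi$ is not connected, there are arbitrarily large instances with $IZ/Z\ge N^{\Omega(1)}$. No polylogarithmic guarantee is possible unless P = NP. For each $\varepsilon>0$, no guarantee $2^{\log^{1-\varepsilon}N}$ is possible unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\mathrm{polylog}\,n})$.*

*Consequently, if P ≠ NP, problem (1) has a polylogarithmic guarantee if and only if $\Phi$ is Taylor and connected.*

The last assertion follows from (a) and (b), because for a language that is not Taylor it is NP-hard to decide whether the optimum is zero.

A *near-unanimity* (NU) operation has arity at least three and returns $a$ whenever all but at most one of its arguments equal $a$. A *Jónsson path* is a path between the projections whose edges (2) come from operations satisfying $j(a,b,a)=a$. This is Jónsson's condition for congruence distributivity [10]. His alternating form is obtained by inserting operations that ignore the middle argument. We use the following theorem.

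**Fact A** (Barto [11]). *If a finite set of relations on a finite set has polymorphisms forming a Jónsson path, then it has an NU polymorphism.*

**Remarks.**

1. An NU polymorphism $g$ gives a Jónsson path through the operations $g(a,\dots,a,b,z,\dots,z)$. Hence it implies connectedness.
2. For Horn clauses with a cost on ones, the safe operations $a\wedge b$ and $b\wedge z$ give a path of length two. For dual Horn clauses or linear equations modulo 2, with the same cost, every safe operation ignores its middle argument. These two languages are not connected.
3. In the settings of [7–9], every safe operation satisfies $j(a,b,a)=a$, so connectedness reduces to NU. With all unary costs this is immediate. With finite costs, the map that sends $a$ to $j(a,b,a)$ and fixes the other values is a unary polymorphism, hence a bijection.

### 2.3. Systems and retractions

Our algorithms change the domains of individual variables. A *system* consists of variables $v$ with finite nonempty domains $D_v$, and constraints $R_e$, each a relation on a set of variables. Its size $N$ counts variables and constraints. A vector $x\ge0$ is *feasible* if every set $J$ of constraints with $x(J)<1$ is satisfiable.

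An *operation of the system* is a family of idempotent operations of the same arity, one on each domain, that preserves every constraint. *Terms* are compositions of given operations. A *subalgebra* is a subset closed under the given operations. An NU operation of arity $k+1$ gives the usual Helly property:

> **(H)** If any $k$ or fewer of a collection of prescribed values are attained by some solution of $J$, then all are attained by one solution.

This follows by induction: apply the operation to $k+1$ solutions that each miss a different prescription.

Suppose maps $p_v:D_v\to D_v$ preserve every constraint and $|D_v|\le d$. Then $p^{d!}$ is the identity on its image. To *retract by $p$* is to restrict all domains to these images and to replace each operation $f$ by $p^{d!}\circ f$. Retraction preserves the satisfiability of every set of constraints, the NU identities, and paths of edges (2). A domain shrinks if $p_v$ is not injective. Otherwise the domain and its operations are unchanged.

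## 3. Shrinking an instance at no cost

View an instance of (1) as a system with two constraints for each term, $\mathrm{Fin}(\varphi_e)$ and $\mathrm{Zero}(\varphi_e)$. A safe operation can take any feasible assignment as its middle argument without making a vanishing term positive. We use this freedom until no domain can be reduced further.

Let $j_1,\dots,j_l$ be the safe operations along a path between the projections. For a word $w$ over $\{1,\dots,l\}$, define

$$
j_\emptyset(a,b,z)=b,\qquad j_{iw}(a,b,z)=j_i\bigl(a,j_w(a,b,z),z\bigr).
$$

**A generic shrinking procedure**

1. Restrict each domain to the values that occur in feasible assignments.
2. Find a variable $v$, values $a\ne b$ in $D_v$, and a word $w$ with $1\le|w|\le d$ and $j_w(a,b,a)=b$. If there are none, stop.
3. Take a feasible assignment $\sigma$ with $\sigma(v)=b$. Retract by the maps $p_u(z)=j_w(z,\sigma(u),z)$, and return to Step 2.

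**Theorem 2.** *Let $\Phi$ be connected. On a feasible instance, the procedure leaves the conflicts unchanged and produces a system with an NU operation whose arity depends only on $\Phi$. If $\Phi$ is Taylor, it runs in polynomial time.*

**Proof.** The domains in Step 1 are closed under all polymorphisms. For nonempty $w$, the operation $j_w$ is safe, because its outermost operation is safe and its inner operations preserve $\mathrm{Fin}$. Therefore $p$ preserves both kinds of constraints. The retraction leaves the conflicts unchanged, and the retracted operations $j_i$ are still safe and still form a path.

We have $p_v(a)=b=p_v(b)$, so each iteration shrinks a domain. Every remaining value still occurs in a feasible assignment: apply the retractions to one of the original assignments containing it. For a Taylor language, one original assignment for each variable and attainable value can be found in polynomial time. This proves the claim about running time.

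Suppose the procedure has stopped, and let $|w|=d$. Evaluate $j_w(a,b,a)$ from the inside out. This gives $d+1$ values, starting with $b$, each obtained from the previous one by a map $z\mapsto j_i(a,z,a)$. Some value repeats. By the stopping rule it is $a$, and by idempotence all later values are $a$. Hence

$$j_w(a,b,a)=a\qquad(|w|=d).$$

The edges (2) of all words of any one length join the projections. Indeed, applying $z\mapsto j_i(a,z,b)$ to a path for length $h$ gives a path from $j_i(a,a,b)$ to $j_i(a,b,b)$ using words of length $h+1$. Concatenating these proves the assertion for $h+1$. The final system therefore has a Jónsson path whose length depends only on $\Phi$.

Let $P$ be the product of all the finitely many algebras on nonempty subsets of $D$ whose operations form a Jónsson path of this shape. Let $r\ge2$ bound the arities in $\Phi$. By Fact A, the invariant relations of $P$ of arity at most $r$ have a common NU polymorphism $g$. It preserves the kernels of the coordinate projections, so it acts on every factor. It also preserves the inverse image of each constraint. Thus it gives an operation of the system. Both $P$ and $g$ depend only on $\Phi$. □

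## 4. Rounding with a near-unanimity operation

The operation supplied by Theorem 2 varies from one variable to another. We need a rounding theorem in that generality. Polylogarithmic guarantees are classical for Min UnCut and Min 2CNF Deletion [12,13]. For general NU languages, Dalmau et al. [14] obtain a robust algorithm with polynomial loss, which does not give such a guarantee. We give a full proof of the statement we need.

**Theorem 3.** *Consider a system with domains of size at most $d$, constraints of arity at most $r$, and an NU operation $g$ of arity $k+1$. For every feasible $x$ and all costs $c\ge0$, some assignment violates constraints of total cost $O(\log^C N)\,cx$. Here $C$ depends only on $d$, and the implied constant on $d,r,k$.*

Sections 4.1 and 4.2 give two ways to reduce domains while keeping a feasible vector. Section 4.3 combines them. We use two algebraic results of Zhuk.

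**Fact B** (Zhuk [15]). *Let $A$ be a finite idempotent algebra with an NU term.*

*(i) If $|A|\ge2$, there is a family $\mathcal B$ of subalgebras, containing $A$ and a proper nonempty member, with the following property. Let $R$ be a subalgebra of $A^n$ projecting onto $A$ in every coordinate, and let $B_1,\dots,B_n\in\mathcal B$ be nonempty. If every two of the restrictions to $B_i$ can be met in $R$, then $R\cap\prod_iB_i$ is nonempty, and its coordinate projections belong to $\mathcal B$.*

*(ii) Let $b\in A$. Suppose no binary term $f$ and $z\ne b$ satisfy $f(b,z)=f(z,b)=z$. Then some ternary term $t$ satisfies $t(b,b,z)=t(b,z,b)=t(z,b,b)=b$ for all $z$.*

Part (i) is Theorems 3.3 and 3.5 with Lemma 3.4 of [15], since NU excludes affine and essentially unary quotients of subalgebras. One takes the strong subalgebras of one type, using the polynomially complete type only if the other types are absent. Part (ii) is Corollary 6.11.1 there, since $\{b\}$ is central.

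### 4.1. Fixing a constant fraction of the variables

The first reduction uses region growing, as in [12].

**Proposition 1.** *In the setting of Theorem 3, let $W$ be a nonempty set of variables. There are $W'\subseteq W$ with $|W'|=\Omega(|W|)$, values $b_v$ for $v\in W'$, and $\Lambda=O(\log^{2^d}N)$, such that $\Lambda x$ is feasible after each $v\in W'$ is fixed to $b_v$.*

**Proof.** Put $\lambda=\lceil\log_2N\rceil$ and

$$
\eta_1=\frac1{2k},\qquad \delta_i=\frac{\eta_{i-1}}{2\lambda+1},\qquad \eta_i=\frac{\eta_{i-1}\delta_i}{2}\qquad(2\le i\le d).
$$

For $i=d,\dots,1$ we construct a set $W_i$, a number $\Lambda_i$, and nonempty $g$-closed sets $B_v$ of size at most $i$ for $v\in W_i$. A *test* at stage $i$ consists of constraints $J$ and the restrictions $v\in B_v$ for $v$ in some $S\subseteq W_i$. Its weight is $\Lambda_ix(J)+\eta_i|S|$. We maintain that every test of weight less than 1 is satisfiable. Start with $W_d=W$, $B_v=D_v$ and $\Lambda_d=1$.

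To pass to stage $i-1$, keep a constant fraction of $W_i$ on which the algebras $(B_v,g)$ are isomorphic, and identify them with one algebra $A$. If $|A|<i$, no other change is needed. Otherwise call $v$ *reducible* if some test of weight at most $\eta_{i-1}$, with $v\in S$, permits only a proper subset of $B_v$ at $v$.

If at least half the variables are reducible, keep them with these subsets and put $\Lambda_{i-1}=\Lambda_i$. Every new test is implied by an old test of no greater weight.

Otherwise keep the irreducible variables. Take a proper nonempty $B\in\mathcal B$ from Fact B(i), and write $\delta=\delta_i$. Say that $u$ *reaches* $v$ within $s$ if some test of weight at most $s$, with $u,v\in S$, permits only a proper subset of $A$ at $v$ once we also require $u\in B$. For $s\le\eta_{i-1}$, irreducibility and Fact B(i) show that this subset is nonempty and belongs to $\mathcal B$. Every variable reaches itself within $\delta$.

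Choose a remaining variable $u$. For some $s\in\{\delta,\dots,\lambda\delta\}$, the number of remaining variables reached within $s+\delta$ is at most twice the number reached within $s$. Select those reached within $s$, each with a witnessing test and its subset $B'_v$. Remove all those reached within $s+\delta$, and repeat. At least half the irreducible variables are selected. They form $W_{i-1}$.

Consider a test of weight at most $\delta$ with $S\subseteq W_{i-1}$, and $v,v'\in S$. It has a solution with $v\in B'_v$ and $v'\in B'_{v'}$, for the following reasons.

- If both variables were selected with the same centre $u$, add their witnessing tests. The total weight is at most $2s+\delta\le\eta_{i-1}$. Since $u$ is irreducible, there is a solution with $u\in B$, and it meets both restrictions.
- If $v$ was selected earlier, add its witnessing test. Its centre $u$ did not reach $v'$ within $s+\delta$. So every value of $A$ occurs at $v'$ in a solution with $u\in B$, and all these solutions have $v\in B'_v$.

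By Fact B(i), the test has a solution meeting all the $B'_v$, $v\in S$. Put $\Lambda_{i-1}=2\Lambda_i/\delta$. A new test of weight less than 1 corresponds to an old test of weight less than $\delta/2+\eta_i/\eta_{i-1}=\delta$. This proves the invariant.

At stage 1 the sets are singletons $\{b_v\}$. Put $\Lambda=2\Lambda_1$. If $\Lambda x(J)<1$, then $J$ is satisfiable with any $k$ of these values, and hence with all of them by (H). Finally, $1/\delta_i=O(\log^{2^{i-2}}N)$, which gives the bound on $\Lambda$. □

### 4.2. Splitting domains at a random threshold

A value $\top\in D_v$ is a *top* for a binary operation $*$ if $a*b=\top$ implies $a=b=\top$.

**Proposition 2.** *In the setting of Theorem 3, let $*$ be a binary operation of the system. Let $T$ be a set of variables, each with $|D_v|\ge2$ and a specified top $\top_v$. There are $U\subseteq T$ and $x'$ with $cx'\le O(\log N)\,cx$, such that $x'$ is feasible when the domains are replaced by*

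$$
\{\top_v\}\quad(v\in U),\qquad D_v\setminus\{\top_v\}\quad(v\in T\setminus U).
$$

*The new system has an NU operation of arity $dk+1$ that is a term in $g$ and $*$.*

**Proof.** We make three preparations.

First, replace $a*b$ by $a*(a*(\cdots*(a*b)))$, with $d!$ occurrences of $a$. Tops remain tops, and now $a*(a*b)=a*b$.

Second, take the $*$-product of the values of $g$ on all $(k+1)$-element subsets of $dk+1$ arguments. This is an NU operation. It preserves $D_v\setminus\{\top_v\}$, since some $k+1$ arguments are equal. For the rest of the proof, $g$ denotes this operation and $k+1$ its arity.

Third, let $m$ be the number of constraints and replace $x_e$ by $\lfloor2mx_e\rfloor/m$. This preserves feasibility and at most doubles the cost.

*Derivations.* A *fact* is a pair $(v,L)$ with $\emptyset\ne L\subseteq D_v$. A *step* consists of constraints $J$ and facts $(v,L_v)$, $v\in P$, called its premises. We require that the set $\Sigma$ of solutions of $J$ obeying the premises be nonempty and project onto **all** of $L_v$ for each $v\in P$. The step derives $(u,\mathrm{pr}_u\Sigma)$ for any $u\notin P$.

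A constraint of $J$ is *paid* if it involves a variable outside $P$. The *price* of the step is the $x$-weight of its paid constraints. A derivation is a finite tree of steps in which each premise is derived by a child. Its depth is the largest total price on a path from the root to a leaf. Let $\tau(v,L)$ be the least depth of a derivation of $(v,L)$, or $\infty$ if there is none.

**Claim.** *If $v\in T$ and $\tau(v,\{\top_v\})\le\theta$, some set of constraints of weight at most $k\theta$ forces $v=\top_v$.*

Give every step of the derivation its own copy of the variables and of its constraints. Identify the conclusion variable of each child with the corresponding premise variable of its parent. Call these shared variables, and the final conclusion variable $\rho$, *links*. Each link $w$ has a set $L_w$.

Let $\Sigma^*$ be the solution set of this expanded system. By induction from the leaves, each subtree permits exactly $L_w$ at its conclusion link. By the requirement on steps and induction from the root, $\Sigma^*$ also projects onto $L_w$ at every link.

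For $\sigma,\sigma'\in\Sigma^*$, the map

$$\alpha\mapsto(\sigma*\alpha)*(\sigma*\sigma')$$

sends both $\sigma$ and $\sigma'$ to $\sigma*\sigma'$. Some composition $\pi$ of such maps therefore sends all of $\Sigma^*$ to one solution $\sigma_0$. The map $\pi$ acts coordinatewise and preserves each constraint. It sends $L_w$ to $\sigma_0(w)$ at each link. At $\rho$, it sends no other value to $\top$.

We maintain a set $K$ of constraints and a set of *active* links with the following property:

> **(I)** Every solution of $K$ lying in $L_w$ at each active link $w$ has value $\top$ at $\rho$.

By applying $\pi$, we see that it suffices to check (I) for solutions equal to $\sigma_0$ on the active links. Initially $K$ is empty and only $\rho$ is active.

An active link $w$ can be *expanded*: add the paid constraints of the step deriving it to $K$, and replace $w$ by that step's premises. This preserves (I). Indeed, a solution equal to $\sigma_0$ on the new active links satisfies the unpaid constraints of the step automatically, and hence lies in $L_w$ at $w$.

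If more than $k$ links are active, one can be dropped. Otherwise, for each of $k+1$ links there is a solution that avoids $\top$ at $\rho$ and equals $\sigma_0$ at all the other active links. Applying $g$ to them contradicts (I).

Now let time run from zero. Every active link pays at unit rate towards the price of the step deriving it, and is expanded when that price is paid. After each expansion, drop links until at most $k$ remain. The depth bound implies that no link is active after time $\theta$. The total payment, and hence the weight of $K$, is at most $k\theta$. By (I), the final $K$ forces $\rho=\top$. The original constraints with a copy in $K$ prove the Claim.

*Rounding.* Choose $\theta$ uniformly among the multiples of $1/m$ in $[0,1/(2k^2)]$. Set

$$
U=\{v\in T:\tau(v,\{\top_v\})\le\theta\},\qquad
x'_e=x_e\Bigl(2+\sum\frac1{\tau(u,L)-\theta}\Bigr),
$$

where the sum is over the facts at variables of $e$ with $\theta<\tau(u,L)<\infty$. There are at most $r2^d$ facts at these variables, and finite depths are multiples of $1/m$. A harmonic sum gives $E[x'_e]=O(\log N)\,x_e$. Fix the $\theta$ minimizing $cx'$.

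Let $x'(J)<1$, so that $x(J)<1/2$. Any $k$ of the values prescribed on $U$ are forced by constraints of total weight at most $k^2\theta\le1/2$. By feasibility of $x$ and (H), $J$ has solutions equal to $\top$ throughout $U$. Let $L_u$ be the projection of these solutions on $u$, and put

$$P=\{u:\tau(u,L_u)\le\theta\}\supseteq U.$$

Then $J$ and the premises $(u,L_u)$, $u\in P$, form a step. Let $h$ be its price. If some $u$ lies outside $P$, then $\theta<\tau(u,L_u)\le\theta+h$, so $h>0$. Every paid constraint contains such a variable, and so has $x'_e\ge x_e/h$. This gives $x'(J)\ge1$, a contradiction.

Thus every variable is in $P$, and $L_v\ne\{\top_v\}$ for $v\in T\setminus U$. For each such $v$, choose one of the above solutions that avoids $\top_v$. Their $*$-product solves $J$ in the new domains. □

### 4.3. The generic rounding algorithm

Repeating Proposition 1 directly would multiply the LP cost by $\Lambda$ a logarithmic number of times. Instead we use it to find a retraction. A retraction leaves $x$ feasible, so the costs of successive rounds add. The auxiliary system whose solutions are maps of the domains comes from Maróti's work on satisfiability [16], also used in [3].

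Each system now carries a bounded list of operations: one NU operation and some binary ones. There are boundedly many tables for this list, and hence boundedly many distinct binary and ternary terms.

A *partial semilattice* is a binary term $s$ satisfying

$$s(a,s(a,b))=s(s(a,b),a)=s(a,b).$$

For distinct values in one domain, write $a\to b$ if some binary term $f$ has $f(a,b)=f(b,a)=b$. We call this an *arc*. Every arc is witnessed by a partial semilattice, by an iteration argument due to Bulatov (see [17, Lemma 1]).

Let $\langle a,b\rangle$ be the subalgebra generated by $a,b$. A value $b$ is a *source* if no arc enters it. It is a *centre*, with *partner* $a\ne b$, if no arc goes from $b$ to a value in $\langle a,b\rangle$. We need three observations.

**(O1)** *If $b$ is a source, $s$ is a partial semilattice and $a\ne b$, then $s(a,z)\ne b$ for every $z$.* Otherwise the identities for $s$ give $a\to b$.

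**(O2)** *There is one term $*$ for which every source that is not a centre is a top.* List all pairs $(s_i,f_i)$ of a partial semilattice and a binary term. Put $w_0=a$ and $w_i=s_i(w_{i-1},f_i(a,z))$, and let $a*z$ be the last value. Let $b$ be a source that is not a centre. By (O1), the sequence cannot enter $b$ from another value. If $a=b$ and $z\ne b$, some $s_i$ witnesses an arc $b\to f_i(b,z)$, so the sequence leaves $b$.

**(O3)** *There is one ternary term $t$ such that, for every centre $b$ with partner $a$,*

$$t(b,b,z)=t(b,z,b)=t(z,b,b)=b\qquad(z\in\langle a,b\rangle).$$

To see this, apply Fact B(ii) to the product of the algebras $\langle a,b\rangle$ and the tuple of their centres.

**Proof of Theorem 3.** If $d=1$, the unique assignment violates only constraints with $x_e\ge1$. For $d\ge2$, call a domain *large* if it has size $d$. Let $S(d,\mu)$ be the theorem for systems in which every large domain has at least $\mu$ arcs. The implied constant may also depend on the length of the list of operations.

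If $\mu>d(d-1)$, there are no large domains and induction on $d$ applies. It remains to deduce $S(d,\mu)$ from $S(d,\mu+1)$. The algorithm has five steps.

*Step 1: split.* In each large domain that has a source which is not a centre, choose one. Apply Proposition 2 with these values and the term in (O2). Keep the new NU operation and all the partial semilattices, which preserve the new domains by (O1).

On the remaining large domains the arcs are unchanged, and generated subalgebras can only shrink. Hence every value in a large domain now has an entering arc or is a centre. We continue to write $x$ for the feasible vector.

*Step 2: choose pairs to merge.* Apply Proposition 1 to the variables with large domains. By keeping a constant fraction of $W'$, we can assume one of two cases.

- **Case 1.** One partial semilattice $s$ witnesses arcs $a_v\to b_v$ for all $v\in W'$. Put $\psi_a(z)=s(a,z)$.
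- **Case 2.** Every $b_v$ is a centre, with partner $a_v$. Let $\chi_a$ be the composition, in a fixed order, of the maps $z\mapsto s(z,a)$ over all partial semilattices $s$. Put $\psi_a(z)=t(\chi_a(z),\chi_a(z),a)$.

In both cases $\psi_a(z)$ is a term in $a$ and $z$, and

$$\psi_{a_v}(b_v)=\psi_{b_v}(b_v)=b_v. \tag{3}$$

In Case 2 this follows from (O3) and $s(b_v,a_v)=b_v$. The latter holds because any other value would give an arc from $b_v$ into $\langle a_v,b_v\rangle$.

*Step 3: form an auxiliary system.* It has a variable $(v,a)$ for each $a\in D_v$, with domain $\psi_a^{d!}(D_v)$. For $v\in W'$, fix both $(v,a_v)$ and $(v,b_v)$ to $b_v$. An assignment is a family of maps $p_v:D_v\to D_v$. For each original constraint $e$, impose one constraint of cost $c_e$ saying that $p$ preserves $R_e$. Its arity is at most $dr$.

The vector $\Lambda x$ is feasible for this system. Indeed, if $\alpha$ solves $J$ with the values of Proposition 1, then $p_v(a)=\psi_a^{d!}(\alpha(v))$ solves the corresponding auxiliary constraints. It has the prescribed values by (3).

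Each original operation $f$ gives an auxiliary operation, acting as $\psi_a^{d!}\circ f$ at $(v,a)$. In particular there is an NU operation. If the domain of $(v,a)$ is large, then $\psi_a$ is bijective, so these operations agree there with the original ones.

*Step 4: prepare the auxiliary system for induction.* In Case 1, consider a large domain at $(v,a)$. The map $s(a,\cdot)$ is bijective and equals its square. So $s(a,z)=z$, and then $s(z,a)=z$. If $s(z,z')=a$, then $z=s(z,a)=a$, and hence $z'=a$. Thus $a$ is a top for $s$. Proposition 2 removes all large domains.

In Case 2, add the binary operation given at $(v,a)$ by

$$
z\diamond z'=\psi_a^{\,2d!-1}\bigl(t(\chi_a(z),\chi_a(z'),a)\bigr).
$$

It is idempotent on the auxiliary domains. It preserves the auxiliary constraints because it is a term in $z,z',a$.

Consider a large domain at $(v,a)$. All the maps $s(\cdot,a)$ are injective, so $a$ was a source in $D_v$. If $a$ was also a centre, with partner $z$, then $\chi_a(z)\in\langle z,a\rangle$, and (O3) gives

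$$z\diamond a=a\diamond z=a.$$

This is a new arc. Consequently, if $a$ is still a source after $\diamond$ is added, it was not a centre, and it is a top for the operation induced by the term in (O2).

Apply Proposition 2 to precisely those large domains in which $a$ is still a source. Keep the new NU operation and all partial semilattices of the enlarged list, as permitted by (O1). Every remaining large domain has all its old arcs and a new arc entering $a$. It therefore has at least $\mu+1$ arcs.

*Step 5: round and retract.* Apply $S(d,\mu+1)$ to the auxiliary system. We obtain maps $p_v$ that preserve all constraints outside a set of cost at most a polylogarithmic multiple of $cx$. Delete this set from the original system and retract by $p$.

Since $p_v(a_v)=p_v(b_v)$ on $W'$, a constant fraction of the large domains shrink. The remaining large domains and their operations are unchanged, and $x$ remains feasible. Return to Step 2. After $O(\log N)$ rounds no large domain remains, and we finish by induction on $d$.

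The final assignment violates only deleted constraints and those violated in the last call. The guarantee for $S(d,\mu)$ is $O(\Lambda\log^3N)$ times that for $S(d,\mu+1)$. The depth of the recursion depends only on $d$, so arities and lists of operations remain bounded, and sizes remain $O(N)$. □

### 4.4. Polynomial time implementation

We do not solve the LP exactly. Following the approach of Carr et al. [18], we round a proposed vector or find an inequality that it violates.

**Proposition 3.** *For fixed $d,r,k$, there is a deterministic polynomial time procedure which, given a system as in Theorem 3, its NU operation, and rational $x,c\ge0$, returns either an assignment meeting the bound of Theorem 3 or an unsatisfiable $J$ with $x(J)<1$.*

**Proof.** In a system with an NU operation, satisfiability and projections on boundedly many variables can be computed by local consistency, also after restrictions to subalgebras [19].

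We follow the induction above. An unsatisfiable set returned after a retraction is unsatisfiable before it. An unsatisfiable set in the auxiliary system is unsatisfiable with the values fixed by Proposition 1. It remains to implement the two propositions, whose proofs refer to exponentially many sets.

For each stage of Proposition 1, keep a list of known tests, initially those consisting of one restriction. Define reducibility and reaching using only this list. If the later stages return an unsatisfiable test, follow the proof of the invariant for that test. The proof examines polynomially many explicit tests, so one of three things is found:

- an unsatisfiable test of weight less than 1 at the current stage, which we return;
- a witness that a variable treated as irreducible is reducible;
- a new witness that some $u$ reaches some $v$ within one of the $\lambda+1$ radii.

In the last two cases, record the witness and restart the stage. There are $O(N^2\log N)$ restarts. At stage 1, (H) turns a set that is unsatisfiable with the fixed values into an unsatisfiable test with $|S|\le k$.

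For Proposition 2, keep a list of derivations, each stored as one step with pointers to earlier derivations. Use the recorded depth bounds in place of $\tau$, initially all infinite. Suppose the next call returns an unsatisfiable $J$ with $x'(J)<1$.

If $J$ is satisfiable with the values on $U$, form the step used at the end of that proof. Some $v\in T\setminus U$ has $L_v=\{\top_v\}$, so not every variable is in $P$. Since $x'(J)<1$, some derived fact has recorded depth greater than $\theta+h$. Record the improvement and restart. Recorded finite depths are multiples of $1/m$ below 1, so there are polynomially many improvements.

Otherwise at most $k$ of the values on $U$ contradict $J$. Run the construction in the Claim for each of them, and return the union of the resulting sets with $J$. Property (I) can be tested by local consistency without computing $\pi$. To bound the number of expansions, number the stored derivations in order of discovery, and list the numbers of the active links in decreasing order. This list has length at most $k$ and decreases lexicographically with each expansion and the ensuing drops. So there are polynomially many expansions.

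Each level of the recursion thus makes polynomially many calls to the next, and the number of levels is bounded. □

**Proof of Theorem 1(a).** Apply Theorem 2. Give each $\mathrm{Zero}$ constraint its LP weight and its cost $c_e$. Give each $\mathrm{Fin}$ constraint weight zero and a cost exceeding the bound of Theorem 3. That bound does not depend on these costs, so the rounded assignment is feasible. This proves the bound on $IZ$.

For the algorithm, guess a value $z$ and run the ellipsoid method on the LP with the additional inequality $cx\le z$. At each point satisfying this inequality and the box constraints, call Proposition 3. Either some call gives an assignment of cost $O(\log^CN)\,z$, or all calls give violated covering inequalities and the method establishes $Z>z$.

Try $z=0$, and then successive doublings of the least positive $c_e$. If $Z>0$, the terms with positive $c_e$ form a conflict, so $Z$ is at least this starting value. The first successful guess is therefore at most $2Z$. □

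### 4.5. The exponent must depend on the language

**Proposition 4.** *For every $h$ there is a connected Taylor language with integrality gap $\Omega(\log^hN)$.*

**Proof.** Start with one variable, one value and cost 1. Given a language on $D_h$, let

$$D_{h+1}=\{01,10\}\cup(\{00,11\}\times D_h).$$

Call the pair of bits the *status*. Extend each cost function as follows. It is infinite if the statuses of its arguments differ, zero on status $01$ or $10$, and equal to its old value on status $00$ or $11$. Add a hard relation on $(u,u',v)$ which requires $u,u'\in\{01,10\}$ and makes the status of $v$ the pair of their first bits.

There is a ternary NU polymorphism. Take the bitwise majority of the statuses. If it is $00$ or $11$, at least one argument has that status. Use the previous NU operation if all three do, and the first such argument otherwise. Hence the language is connected and Taylor.

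Take a graph with $n$ edges and girth $\ell=\Omega(\log n)$ in which every bipartition leaves $\Omega(n)$ edges uncut. Nonbipartite Ramanujan graphs of large fixed degree have these properties [20]. Attach a copy of the previous instance to each edge $uu'$, linking all its variables to $u,u'$. Every uncut edge incurs the previous optimum, so the optimum grows by a factor $\Omega(n)$.

Put $x/\ell$ on each copy, where $x$ is the previous LP solution. A set $J$ of weight less than 1 has $x$-weight at least 1 in fewer than $\ell$ copies. Their edges form a forest and can all be cut. In each other copy the terms of $J$ can be made to vanish whatever the status. So the new vector is feasible, and $Z$ grows by at most $n/\ell$. After $h$ levels the size is $O(n^h)$ and the gap is $\Omega(\log^hn)$. □

## 5. Languages that are not connected

Let $\mathbf D$ be the algebra of idempotent polymorphisms of the core $\Gamma$. Every nonempty subalgebra of a power of $\mathbf D$ can be defined using auxiliary variables, constraints from $\Gamma$, equalities and constants [21]. It can therefore serve as a hard constraint in (1), as follows.

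Give $\mathrm{Fin}$ constraints coefficient zero and $\mathrm{Zero}$ constraints a prohibitively large coefficient. Implement equalities by merging variables. For constants, add one variable for each $a\in D$, subject to all relations of $\Gamma$ that hold among these values. Any solution on these variables is an automorphism of $\Gamma$. Applying its inverse does not change which terms vanish.

We may also let variables range over a quotient of such a subalgebra, by using inverse images of the relations.

### 5.1. An equality that can be released at a cost

Let $F\subseteq D^{D^2}$ be the algebra of binary idempotent polymorphisms. It is generated by the projections $\pi_1,\pi_2$. Attach to a variable $f\in F$ the cost terms

$$
\varphi(f(\mathbf a,\mathbf b))\qquad(\varphi\in\Phi,\ \mathbf a\in\mathrm{Zero}(\varphi),\ \mathbf b\in\mathrm{Fin}(\varphi)). \tag{4}
$$

They are always finite. The set $M$ on which they all vanish is a subalgebra containing $\pi_1$.

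An algebra with at least two elements is *strictly simple* if it has no nontrivial congruence and no proper subalgebra with more than one element.

**Proposition 5.** *If $\Phi$ is not connected, there are a strictly simple quotient $A$ of a subalgebra of $F$, an integer $l$, and a subalgebra $Q\subseteq A\times A\times F^l$ such that:*

1. *if $(a,b,\sigma)\in Q$ and $\sigma\in M^l$, then $a=b$;*
2. *$(a,a,\mathrm{on})\in Q$ for every $a$, where $\mathrm{on}=(\pi_1,\dots,\pi_1)$;*
3. *for every $a,b$, some $(a,b,\sigma)$ belongs to $Q$.*

**Proof.** Let $R\subseteq F^3$ be generated by

$$(\pi_1,\pi_1,\pi_1),\qquad(\pi_1,\pi_2,\pi_2),\qquad(\pi_2,\pi_2,\pi_1).$$

Its members are the triples $\bigl(j(a,a,b),j(a,b,b),j(a,b,a)\bigr)$, with $j$ a ternary idempotent polymorphism. The third entry lies in $M$ exactly when $j$ is safe. Also $(f,f,\pi_1)\in R$ for every $f\in F$.

The pairs whose third entry can be taken in $M$ form a reflexive subalgebra of $F^2$. The equivalence relation $\vartheta$ that they generate is therefore a congruence. By hypothesis it separates $\pi_1$ from $\pi_2$. With unrestricted third entry, the corresponding congruence identifies the two generators, and hence, by idempotence, all of $F$.

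Compose $2|F|$ copies of $R$ along their first two entries, alternating direction and retaining all third entries. The resulting relation has properties 2 and 3 on $F$, and property 1 modulo $\vartheta$.

Choose $A$ of least size greater than one among the quotients of subalgebras of $F/\vartheta$. It is strictly simple. Restrict the two ends of the composed relation to the corresponding subalgebra of $F$ and pass to $A$. This gives $Q$. □

We use the classification of strictly simple idempotent algebras. A *polynomial* is a term with some arguments fixed to constants.

**Fact C** (Szendrei [22], with [23]). *A finite strictly simple idempotent algebra $A$ satisfies one of the following.*

*(i) It can be identified with a group $\mathbb Z_p^h$, $p$ prime, so that the relation $a+b=a'+b'$ is invariant.*

*(ii) It is $\{0,1\}$, and its terms are conjunctions of variables.*

*(iii) It has distinct elements $0,1$ and polynomials acting on $\{0,1\}$ as $\wedge$ and $\vee$.*

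These are, respectively, the unary or affine types, the semilattice type, and the Boolean or lattice types.

A *switch* will be a bounded group of variables with hard constraints and the cost terms (4) on its part $\sigma\in F^l$. It is *closed* if these terms all vanish, and *open* otherwise.

In case (i), a switch is a variable $s\in A$ with the constraint $Q(s,0,\sigma)$. It can take any value, and it can be closed exactly when $s=0$. Linear equations are available as hard constraints.

In cases (ii) and (iii), we construct a *gate*. This is a hard relation between a switch and two variables $a,b$, together with two states of the switch, on and off, such that:

- the on state is closed;
- the pairs $(0,0)$ and $(1,1)$ are permitted in both states;
- the pair $(1,0)$ is permitted in the off state;
- whenever the switch is closed, $a=1$ implies $b=1$.

In case (ii), use the switch $Q(s,1,\sigma)$ and the invariant relation $a\wedge s\le b$. The states have $s=1$ and $s=0$.

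In case (iii), use $\sigma$ as the switch and $Q$ as the gate. Choose a term $f$ and constants $a_1,\dots,a_h$ such that $f(u,u',z,a_1,\dots,a_h)=(z\wedge u)\vee u'$ on $\{0,1\}$. Choose $(1,0,\nu)\in Q$. Apply $f$ to

$$
(u,u,\mathrm{on}),\quad(u',u',\mathrm{on}),\quad(1,0,\nu),\quad(a_1,a_1,\mathrm{on}),\ \dots,\ (a_h,a_h,\mathrm{on}).
$$

As $u,u'$ vary in $\{0,1\}$, the first two entries give $(0,0)$, $(1,1)$ and $(1,0)$. The third entry does not depend on $u,u'$, and we take it as the off state.

### 5.2. Hardness of approximation

The remaining reductions follow those for nearest codeword [24] and label cut [25].

A Label Cover instance is a bipartite graph in which every edge $uv$ carries a map $\pi_{uv}$ from labels of $u$ to labels of $v$. Its value is the largest fraction of edges whose maps are respected by one labelling. For every constant $\beta$, it is NP-hard to distinguish value 1 from value at most $\delta=\log^{-\beta}n$ in instances of size $n$ [26]. For $\delta=2^{-\log^{1-\varepsilon}n}$, the distinction cannot be made in polynomial time unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\mathrm{polylog}\,n})$ [24,27].

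Create a switch $s_{u,i}$ for every vertex $u$ and label $i$. Give its cost terms the coefficient $\deg(u)$ divided by the number of edges.

In case (i), fix a nonzero $a\in A$ and impose, for every edge $uv$ and every label $i'$ of $v$,

$$
s_{v,i'}=\sum_{i:\,\pi_{uv}(i)=i'}s_{u,i},\qquad\text{together with}\qquad\sum_{i'}s_{v,i'}=a.
$$

In the other cases, let the labels of $u$ be $1,\dots,q$. For every edge $uv$, introduce variables $z_0,\dots,z_q$ with $z_0=1$ and $z_q=0$. Put two gates from $z_{i-1}$ to $z_i$, controlled by $s_{u,i}$ and $s_{v,\pi_{uv}(i)}$.

A labelling that satisfies every edge gives a solution of cost $O(1)$. Set the switches of the chosen labels to $a$, or to off, and set the others to their closed zero or on states. In each chain of gates, pass from 1 to 0 at the chosen label.

Conversely, in any solution of the hard constraints, every edge $uv$ has an $i$ for which both $s_{u,i}$ and $s_{v,\pi_{uv}(i)}$ are open. In case (i), take a nonzero $s_{v,i'}$ and a nonzero summand of it. Otherwise take the first $i$ with $z_i\ne1$.

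If the solution costs $T$, Markov's inequality shows that at least half the edges have $O(T)$ open switches at their endpoints. Choosing a random open label at each vertex satisfies an expected fraction $\Omega(T^{-2})$ of the edges. Thus

$$
\text{value}\le\delta\quad\Longrightarrow\quad T=\Omega(\delta^{-1/2}). \tag{5}
$$

The reduction has polynomial size. Taking $\beta$ sufficiently large, or $\varepsilon$ sufficiently small, proves both hardness assertions in Theorem 1(b).

### 5.3. Polynomial integrality gaps

In the following instances, the terms implementing hard constraints receive LP weight zero.

In cases (ii) and (iii), apply the construction to $K_{q,q}$ with $q$ labels and independent random permutations on the edges. A fixed labelling satisfies a binomial number of edges with mean $q$. A Chernoff bound and a union bound over the $q^{2q}$ labellings give an instance of value $O(\log q/q)$. By (5), $IZ=\Omega(\sqrt{q/\log q})$.

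Give every cost term of a switch LP weight $1/q$, at total cost $O(1)$. A set of weight less than 1 touches fewer than $q$ switches. Turn these on and all others off. Each edge has $q$ disjoint pairs of corresponding switches, so one pair is off, and its chain can be satisfied. The vector is therefore feasible. Since $N=O(q^3)$, the gap is polynomial.

In case (i), choose a uniform $n\times2n$ matrix $H$ and a uniform vector $\mathbf b$ over $\mathbb Z_p$. For small fixed $\gamma>0$ and large $n$, at most $p^{n/2}$ vectors of length $2n$ have at most $\gamma n$ nonzero entries. By union bounds, we can choose $H,\mathbf b$ so that none of these vectors solves $Hs=\mathbf b$, and none is a nontrivial combination of the rows of $H$.

Impose $Hs=\mathbf b$ on $2n$ switches with coefficient 1, placing $\mathbf b$ in the first coordinate of $\mathbb Z_p^h$. Then $IZ\ge\gamma n$. Deleting any $\gamma n$ or fewer columns of $H$ leaves full row rank, so that many switches can be closed simultaneously. Hence weight $1/(\gamma n)$ on every switch term is feasible, and $Z=O(1)$. Here $N=O(n^2)$. This completes the proof of Theorem 1. □

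## 6. Concluding remarks

For a fixed finite language with nonnegative costs, one finite graph determines whether the covering relaxation is accurate to a polylogarithmic factor. When it is, and the language is Taylor, one rounding algorithm achieves such a factor. In all other cases no algorithm does, unless P = NP. This gives a precise form to the belief expressed in [1], with polylogarithmic in place of logarithmic guarantees.

Several questions are not addressed here.

1. Our exponent $C$ is exponential in the domain size, and Proposition 4 shows only that it is unbounded. What is its true growth?
2. Theorem 1 does not identify the languages with a constant guarantee. Since the shrinking procedure leaves the conflicts unchanged, it may also be useful for that question when hard and soft constraints are mixed.
3. Finiteness of $\Phi$ is used in Fact A. General set covering has rows of unbounded length and lies outside Theorem 1. Is there a criterion that includes such families as well?
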